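# An Exact Criterion for the Two-Cluster Regime in Causal Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when causal attention sends almost every token sequence to the poles $\pm\xi$, where $\xi$ is the leading eigenvector of the value matrix. For convergent block-structured weights, Nguyen et al. proved a recurrence statement for one token, assuming that its predecessors converge. Yi showed that two-clustering can fail, and found the phase law for two tokens in the plane. We give a necessary and sufficient condition, in every dimension and for every sequence length, for two-clustering under all weight schedules with a given limit. It allows general queries and keys and non-symmetric value matrices, and it involves only the plane of the two leading eigenvectors. In particular, the hypotheses of Nguyen et al. imply that all tokens converge to the poles from almost every initialization. For generic constant weights, we settle exactly when the two-cluster conjecture of Karagodin et al. holds. We also prove exponential two-clustering for a class of weights that never converge.

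## 1 Introduction

Transformers [1] are the standard architecture for language modelling, and their tokens exchange information through self-attention. How token representations change over many attention layers is only partly understood.

One approach treats depth as time and tokens as interacting particles [2, 3]. The particles tend to form clusters, whose geometry depends strongly on the spectrum of the value matrix.

Generative models use a causal mask, which makes the particle system triangular. Karagodin, Polyanskiy and Rigollet [4] proved that it collapses to one cluster when the value matrix is the identity. They conjectured two antipodal clusters when the spectrum is simple and positive. Nguyen, Pham, Do, Nguyen and Vo [5] obtained a partial result for time-dependent weights, and Yi [6] then disproved the general conjecture. We address the remaining question of which weights produce two-clustering.

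| Work | Weights | Scope | Result |
|---|---|---|---|
| [4] | Constant, $V=I$ | Almost all data | One cluster |
| [7] | Symmetric $V$, varying $Q,K$ | Data in a hemisphere | One cluster |
| [5] | Convergent, block-structured | One token, predecessors assumed to converge | Approach to $\pm\xi$ along a subsequence |
| [6] | Constant, diagonal $V$ | Classification for $d=L=2$ | Phase law, and counterexamples for all $d,L\ge2$ |
| Theorem 4.1 | Convergent, no block structure or symmetry | All $d,L$, almost all data | Necessary and sufficient condition |
| Theorem 4.5 | Non-convergent, block-structured | All $d,L$, almost all data | Exponential convergence |

*Table 1: Clustering results for causal attention.*

### 1.1 Background – The Model and the Two-Cluster Conjecture

Let $d\ge2$, and write $A(t)=\beta Q(t)^\top K(t)$ and $\mathbf P_x=I-xx^\top$. The tokens $x_1,\dots,x_L\in\mathbb S^{d-1}$ solve

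$$
\dot x_i=\mathbf P_{x_i}\Big(\sum_{j\le i}a_{ij}V(t)x_j\Big),\qquad 
a_{ij}=\frac{e^{x_i^\top A(t)x_j}}{\sum_{k\le i}e^{x_i^\top A(t)x_k}}. \tag{1}
$$

A *schedule* is a bounded measurable map $t\mapsto(V(t),A(t))$ on $[0,\infty)$. It *two-clusters at length $L$* if, for almost every initial condition, each token converges to $\xi$ or $-\xi$. One of the poles may be empty. It *traps a token* if, on a nonempty open set of initial conditions, some token eventually stays a positive distance from both poles.

**Conjecture 1.1** ([4, Conjecture 1]). *If the weights are constant and $V$ has $d$ distinct positive eigenvalues, then two-clustering holds at every length.*

The main theorem of [5] (Theorems 4.2 and C.1 there) concerns convergent schedules. It assumes that $V(t)$ is diagonal with ordered simple spectrum, also in the limit, that the top limiting eigenvalue is positive, and that $V'(t)\to0$. It also assumes

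$$
A(t)=\begin{pmatrix}m(t)&0\\0&m_\perp(t)I_{d-1}+B(t)\end{pmatrix},\qquad B(t)^\top=-B(t), \tag{2}
$$

with $m>0$ and $m_\perp<m+\frac12$. If $x_1,\dots,x_{L-1}$ converge to poles, the conclusion is that $x_L$ approaches a pole along a subsequence. One exceptional trajectory is allowed in each class of solutions sharing $d-2$ coordinates for all time.

### 1.2 Main contributions

- **An exact criterion.** All schedules with a given limit two-cluster at length $L$ if and only if finitely many explicit functions of one angle satisfy a sign condition (Theorem 4.1).
- **Convergence of all tokens.** Under weaker hypotheses than those of [5], every token converges to a pole from almost every initialization (Corollary 4.2). Nothing is assumed about the predecessors.
- **The conjecture for generic weights.** For almost every $A$, the conclusion of Conjecture 1.1 is equivalent to one inequality. When that inequality holds, only one pole is occupied (Corollary 4.3).
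- **Weights without a limit.** Exponential two-clustering holds for a class that includes periodic and arbitrarily fast schedules (Theorem 4.5). Its averaging hypothesis cannot be dropped (Proposition 4.6).

**Obstacles.** A token might leave a pole and return infinitely often. Near a pole, the error inherited from earlier tokens can exceed the token's distance to the pole, and the reduction in [5] does not apply there. One must also show that these errors do not steer a set of positive measure into a saddle.

**Approach.** We attach two eigenvalue indices to each orbit of the limiting flow. They are monotone along chains of connecting orbits, including chains through degenerate poles. This excludes cycles and forces every trajectory to converge. A cone estimate then discards the unstable limits.

**Organization.** Section 2 reduces the problem to one circle, and Section 3 describes the flow on it. Section 4 states the main results, and Section 5 gives examples. The proofs are in the appendix.

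## 2 Dimension Reduction to the Leading Plane

We write $(V,A)$, with no time argument, for the limit of a convergent schedule.

**Assumption 2.1.** The matrix $V$ has real eigenvalues $\lambda_1>\dots>\lambda_d$, with $\lambda_1>0$ and unit eigenvectors $\xi=\xi_1,\dots,\xi_d$. At least one of $\lambda_2$ and $m:=\xi^\top A\xi$ is nonnegative.

This covers all weights in Conjecture 1.1 and all limits allowed in the main theorem of [5]. Set

$$
\gamma_j=1-\lambda_j/\lambda_1,\qquad \gamma=\gamma_2,\qquad \mathcal C_j=\mathbb S^{d-1}\cap\operatorname{span}(\xi,\xi_j)\qquad(j\ge2).
$$

A *state* $n=(n_+,n_-)$ counts the tokens at $\xi$ and at $-\xi$, and $|n|=n_++n_-$. If $\gamma e^{2m}\ge1$, we call every state *admissible*. If $\gamma e^{2m}<1$, the admissible states are those with $n_+n_-=0$.

A token whose predecessors are in state $n$ follows, at the limiting weights, the *frozen field*

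$$
f_n(y)=\frac{\mathbf P_y\big(e^{y^\top Ay}Vy+\lambda_1(n_+e^{y^\top A\xi}-n_-e^{-y^\top A\xi})\xi\big)}{Z_n(y)},
$$

where $Z_n(y)=e^{y^\top Ay}+n_+e^{y^\top A\xi}+n_-e^{-y^\top A\xi}$. At the pole $\sigma\xi$, $\sigma\in\{+,-\}$, its Jacobian has the eigenvalues

$$
\rho_j^\sigma(n)=\lambda_1\,\frac{n_{-\sigma}e^{-2m}-n_\sigma-\gamma_j}{1+n_\sigma+n_{-\sigma}e^{-2m}},\qquad j=2,\dots,d. \tag{3}
$$

These are computed in Appendix B. They decrease strictly in $j$.

**Theorem 2.2 (Dimension reduction).** *Let a schedule converge to a pair satisfying Assumption 2.1. Fix initial data for $x_1,\dots,x_{k-1}$ such that these tokens converge to poles, with admissible state $n$. Then $x_k(t)$ converges to a zero of $f_n$ for every $x_k(0)$. For almost every $x_k(0)$, the limit lies on $\mathcal C_2$, and the Jacobian of $f_n$ there has no eigenvalue with positive real part.*

Unlike [5, Theorem 2.3], this needs no comparison between the inherited error and the distance to the poles. It also identifies the surviving plane.

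## 3 Hilltops and Valleys on the Leading Circle

Choose a unit vector $\eta\in\operatorname{span}(\xi,\xi_2)$ orthogonal to $\xi$. Then $V\eta=\lambda_2\eta+\lambda_1\nu\xi$ for some $\nu\in\mathbb R$, and $\nu=0$ if $\xi_2\perp\xi$. For $y=y(\theta)=\cos\theta\,\xi+\sin\theta\,\eta$, define

$$
s(\theta)=y^\top A\xi,\qquad h(\theta)=e^{y^\top Ay}(\gamma\cos\theta+\nu\sin\theta),\qquad G_n=h+n_+e^{s}-n_-e^{-s}.
$$

The circle $\mathcal C_2$ is invariant under $f_n$. Taking the inner product of $f_n$ with $y'(\theta)$ gives

$$
\dot\theta=-\lambda_1\sin\theta\;G_n(\theta)/Z_n. \tag{4}
$$

We borrow from [5] the picture of a ball on a hill. A zero of $G_n$ with $\sin\theta\ne0$ is a *hilltop* if $\sin\theta\,G_n'(\theta)<0$. A *valley* is an interval $[\theta_1,\theta_2]$, containing no multiple of $\pi$, such that

$$
\sin\theta_1\,G_n(\theta_1)<0<\sin\theta_2\,G_n(\theta_2).
$$

The flow (4) leaves a hilltop at an exponential rate, and enters a valley at both ends. Our criterion is the following.

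> **Condition $(\mathrm H_L)$.** For every admissible $n$ with $|n|\le L-1$, every zero of $G_n$ with $\sin\theta\neq0$ is a hilltop.

The state $(0,0)$ always passes this test, since $\sin\theta\,h'=-\gamma e^{y^\top Ay}$ at the zeros of $h$. The condition depends only on $V$ and the bilinear form $A$ restricted to the leading plane.

## 4 Convergence to the Dominant Direction

**Theorem 4.1 (Exact criterion).** *Let $(V,A)$ satisfy Assumption 2.1, and let $L\ge1$. Every schedule converging to $(V,A)$ two-clusters at length $L$ if and only if $(\mathrm H_L)$ holds. Moreover:*

1. *Suppose $(\mathrm H_L)$ holds. If $\gamma e^{2m}<1$, then all tokens have the same limit for almost every initial condition. If $\xi$ is an eigenvector of every $V(t)$, and $\rho_2^\pm(n)\ne0$ for all admissible $n$ with $|n|<L$, then convergence is exponential for almost every initial condition.*
2. *If $(\mathrm H_L)$ fails, some smooth schedule with $V(t)\equiv V$ and $A(t)\to A$ traps a token.*
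3. *If $\gamma e^{2m}\neq1$ and some admissible $n$ with $|n|<L$ has a valley, then every schedule converging to $(V,A)$ traps a token.*

The equivalence requires no rate of convergence or regularity in time, and the eigenvectors of $V(t)$ may move. Its first consequence strengthens the main theorem of [5].

**Corollary 4.2.** *Let $(V,A)$ satisfy Assumption 2.1, and put $m_\perp=\xi_2^\top A\xi_2$. Suppose that*

$$
\xi\perp\xi_2,\qquad \xi^\top A\xi_2=\xi_2^\top A\xi=0,\qquad m\ge0,\qquad m_\perp\le\frac{3m+1}{2}.
$$

*Then every schedule converging to $(V,A)$ two-clusters at every length.*

The hypotheses of [5] give $m\ge0$ and $m_\perp\le m+\frac12$ in the limit, so they are a special case. Here only four entries of the limiting score matrix are constrained. The bound $(3m+1)/2$ is optimal: Yi [6, Section 4] proved that above it, for $d=L=2$, some positive diagonal $V$ has a sink away from the poles.

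**Corollary 4.3 (Generic constant weights).** *Let $V$ have $d$ distinct positive eigenvalues. For Lebesgue-almost every $A$, the constant schedule has the following properties.*

1. *For each $L$, it two-clusters at length $L$ if and only if $(\mathrm H_L)$ holds.*
2. *It two-clusters at every length if and only if $\min_\theta G_{(1,0)}(\theta)>0$. In that case all tokens converge to the same pole for almost every initial condition.*

We next drop the assumption that the weights converge.

**Assumption 4.4.** For some $\delta>0$ and all $t$, we have $V(t)=\operatorname{diag}(\lambda_1(t),\dots,\lambda_d(t))$ with $\lambda_j-\lambda_{j+1}\ge\delta$ and $\lambda_d\ge0$. The matrix $A(t)$ has the form (2), with $|m_\perp(t)-m(t)|\le m(t)/2$.

Now $\xi=e_1$, and the rates (3) are functions of time. Call a bounded function $\rho$ *negative on average* if there are $C,\kappa>0$ with $\int_s^t\rho\le C-\kappa(t-s)$ for all $t\ge s\ge0$. Call it *positive on average* if $-\rho$ is negative on average.

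**Theorem 4.5 (Non-convergent weights).** *Under Assumption 4.4, suppose that each $\rho_j^\sigma(n)$ with $|n|<L$ is positive or negative on average. Then, for almost every initial condition, every token converges exponentially to $e_1$ or $-e_1$. The hypothesis on the rates holds in each of these cases:*

1. *$\inf_t\gamma_2(t)e^{2m(t)}>L-1$.*
2. *$A(t)=\beta\mathcal T(t)$, where $(V(t),\mathcal T(t))$ is periodic or Bohr almost periodic and $\inf_t\mathcal T_{11}(t)>0$, and $\beta>0$ avoids a set of at most $(d-1)L(L-1)/2$ values.*

**Proposition 4.6 (The averaging hypothesis is needed).** *Let $d=2$, $L=5$ and $V=\operatorname{diag}(1,\frac14)$. There is a schedule $A(t)=m(t)I_2$, with $m(t)$ alternating between two positive values, such that $x_5(t)$ has no limit on a nonempty open set of initial conditions.*

**Remark 4.7 (Limitations).** We do not treat repeated or complex eigenvalues. If $(\mathrm H_L)$ fails but Theorem 4.1(3) does not apply, we do not decide the behaviour of a particular schedule, such as the constant one. For fixed $V$, this concerns a null set of matrices $A$. Theorem 4.5 gives only a sufficient condition.

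## 5 Examples with Identity Queries and Keys

Take constant weights with $A=\beta I$, $\beta>0$, under Assumption 2.1.

**Symmetric values.** Corollary 4.2 gives two-clustering for all $\beta$, $d$ and $L$. There is a single cluster if $\gamma e^{2\beta}<1$. If $\gamma e^{2\beta}>1$, every pair of cluster sizes occurs on an open set of data, by Lemma C.1.

**Non-symmetric values.** We have $G_{(1,0)}(\pm\pi/2)=1\pm\nu e^\beta$ and $G_{(1,0)}(\pi)=e^{-\beta}(1-\gamma e^{2\beta})$. Hence there is a valley whenever $\gamma e^{2\beta}<1<|\nu|e^\beta$. For instance, Conjecture 1.1 fails for $Q=K=I_2$, $\beta=1$, $L=2$ and $V=\begin{pmatrix}10&10\\0&9\end{pmatrix}$.

## 6 Conclusion

Whether all schedules with a given limit two-cluster is decided on the circle through the two leading eigenvectors. For generic constant weights, two-clustering at all lengths occurs only with one pole empty. Structured weights can keep both poles occupied at all lengths, and can two-cluster even when they never settle.

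# Appendix

## A Related Work

**Attention dynamics.** For diagonal $V$, the function $G_n$ and the competition among transverse coordinates appear in [5]. So does the idea of separating two solutions after a change of the polar variable, which we use in Appendix D. For $d=L=2$ and constant diagonal $V$, Yi [6] found the thresholds $\gamma e^{2m}=1$ and $m_\perp=(3m+1)/2$, and proved almost-everywhere convergence when all frozen equilibria are hyperbolic. Yi also computed the transverse eigenvalues of Lemma B.1 in examples. Spectral selection without a mask is studied in [8].

**Cascades and asymptotically autonomous systems.** Induction along a triangular system, combined with avoidance of unstable equilibria, is used in [4, 11]. Deducing convergence from the absence of cycles is the classical Butler–McGehee argument; see [9, 10]. Lemma E.2 is the standard cone estimate of stable manifold theory. A sign on average is a scalar exponential dichotomy [12]. We prove the forms of these tools that we need.

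## B The Frozen Dynamics

Solutions of (1) are Lipschitz in time, and differential relations are understood almost everywhere. The solution maps over finite times are bi-Lipschitz homeomorphisms, so they preserve open sets and null sets. The same holds for one token when its predecessors are fixed.

Let $f(t,\cdot)$ be the field acting on token $k$, and let the signs $\sigma_1,\dots,\sigma_{k-1}$ have state $n$. The right side of (1) is smooth in the tokens and the weights. Therefore

$$
\|f(t,\cdot)-f_n\|_{C^1}\le C\Big(\sum_{j<k}|x_j(t)-\sigma_j\xi|+\|V(t)-V\|+\|A(t)-A\|\Big). \tag{5}
$$

### B.1 Coordinates and equilibria

Write $f_n(y)=aVy+b\xi-\mu y$, where

$$
a=\frac{e^{y^\top Ay}}{Z_n},\qquad b=\lambda_1\frac{n_+e^{y^\top A\xi}-n_-e^{-y^\top A\xi}}{Z_n},\qquad \mu=y\cdot(aVy+b\xi).
$$

The function $a$ has a positive lower bound. In the expansion $y=\sum_jc_j\xi_j$, the frozen flow satisfies

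$$
\dot c_j=(a\lambda_j-\mu)c_j,\qquad \frac{d}{dt}\frac{c_j}{c_\ell}=a(\lambda_j-\lambda_\ell)\frac{c_j}{c_\ell}\qquad(j,\ell\ge2), \tag{6}
$$

the second identity holding where $c_\ell\ne0$. In particular, each $\mathcal C_\ell$ is invariant.

Near a pole, $(c_2,\dots,c_d)$ are coordinates on the sphere. At $\sigma\xi$ we have $a^{-1}=1+n_\sigma+n_{-\sigma}e^{-2m}$ and $\mu=a\lambda_1(1+n_\sigma-n_{-\sigma}e^{-2m})$. The Jacobian there is thus diagonal, with entries $a\lambda_j-\mu=\rho_j^\sigma(n)$. This proves (3).

**Lemma B.1.** *Under Assumption 2.1, let $n$ be admissible.*

1. *At least one pole is a hyperbolic sink of $f_n$.*
2. *The field $f_n$ has finitely many zeros, all in $\bigcup_\ell\mathcal C_\ell$.*
3. *A zero in $\mathcal C_\ell\setminus\{\pm\xi\}$ with $\ell\ge3$ has a positive eigenvalue.*
4. *At a zero $y(\theta)\in\mathcal C_2\setminus\{\pm\xi\}$, the eigenvalues are $-\lambda_1\sin\theta\,G_n'(\theta)/Z_n$ and the negative numbers $a(\lambda_j-\lambda_2)$, $j\ge3$.*

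*Proof.* (1) Choose $\sigma$ with $n_\sigma\ge n_{-\sigma}$. If $m\ge0$, then $\rho_2^\sigma(n)<0$ by (3). If $m<0$, then $\lambda_2\ge0$, so $\gamma e^{2m}<1$. Admissibility gives $n_{-\sigma}=0$, and again $\rho_2^\sigma(n)<0$.

(2) By (6), a zero has $c_j\neq0$ for at most one $j\ge2$. On each $\mathcal C_\ell$ the field is analytic, and by (1) it is not identically zero.

(3) At such a zero, $c_2=0$ and $\mu=a\lambda_\ell$. The linear functional $c_2$ vanishes at the point, so it is nonzero on the tangent space. By (6), it is a left eigenvector of the Jacobian, with eigenvalue $a(\lambda_2-\lambda_\ell)>0$.

(4) On either hemisphere $\{\pm c_2>0\}$, use the coordinates $(\theta,\zeta)$ given by $\cos\theta=\xi\cdot y$ and $\zeta_j=c_j/c_2$, $j\ge3$. The Jacobian is triangular, and (4) and (6) give its diagonal. ∎

### B.2 Absence of cycles

**Lemma B.2.** *In the setting of Lemma B.1, every orbit $z$ of $f_n$ converges to zeros $z(\pm\infty)$ as $t\to\pm\infty$. There are no nonconstant orbits $z_1,\dots,z_r$, $r\ge1$, with $z_i(+\infty)=z_{i+1}(-\infty)$ for all $i$ modulo $r$.*

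*Proof.* A nonconstant orbit $z$ avoids the poles. Let $\ell_-(z)$ and $\ell_+(z)$ be the least and greatest $j\ge2$ with $c_j\neq0$. By (6), they do not depend on time.

Put $\ell=\ell_-(z)$. By (6), $c_\ell$ keeps its sign, and $c_j\to0$ as $t\to+\infty$ for $j\ne1,\ell$. So $z$ approaches a closed half of $\mathcal C_\ell$ with the poles as endpoints. The function $x=\xi\cdot y$ maps this half-circle homeomorphically onto $[-1,1]$. Along $z$ we therefore have $\dot x=g(x)+o(1)$, where $g$ is continuous and its zeros correspond to the zeros of $f_n$ on the half-circle. Lemma E.1 shows that $z$ converges to a zero in $\mathcal C_{\ell_-(z)}$. In the same way, $z(-\infty)$ exists and is a zero in $\mathcal C_{\ell_+(z)}$.

Suppose that a cycle exists, and let $p=z_i(+\infty)=z_{i+1}(-\infty)$. We claim that

$$
\ell_+(z_{i+1})\le\ell_-(z_i). \tag{7}
$$

If $p$ is not a pole, it lies on only one circle $\mathcal C_\ell$, and equality holds.

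Now let $p=\sigma\xi$. Along an orbit approaching $p$, each nonzero $c_j$ with $j\ge2$ tends to zero, and its logarithmic derivative tends to $\rho_j^\sigma$. Applying this to $z_i$ in forward time and to $z_{i+1}$ in backward time gives

$$
\rho^\sigma_{\ell_-(z_i)}\le0\le\rho^\sigma_{\ell_+(z_{i+1})}.
$$

The rates decrease strictly in the index, so (7) follows.

Since $\ell_-\le\ell_+$ for every orbit, (7) forces all indices around the cycle to coincide. The cycle therefore lies in one circle. On a circle, an orbit leaving $p$ lies on the opposite side of $p$ from an orbit arriving there. Hence the cycle goes around the whole circle, and one of its orbits leaves the sink of Lemma B.1(1). This is impossible. ∎

### B.3 Proof of Theorem 2.2

Let $y=x_k$, and let $\Omega$ be its set of limit points. Suppose $t_i\to\infty$ and $y(t_i)\to z_0$. By (5) and Grönwall's inequality, $y(t_i+\cdot)$ converges locally uniformly on $\mathbb R$ to the frozen orbit through $z_0$. Thus $\Omega$ is compact and invariant under $f_n$, and it contains a zero by Lemma B.2.

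There are finitely many zeros and no cycles. We can therefore choose a zero $p\in\Omega$ from which no nonconstant orbit leads to a zero in $\Omega$.

Suppose that $y$ does not converge to $p$. Choose a closed ball $D$ about $p$ that contains no other zero and that $y$ leaves at arbitrarily large times. Take $s_i\to\infty$ with $y(s_i)\to p$, and let $t_i$ be the first later time at which $y\in\partial D$. Since $y(s_i+\cdot)\to p$ locally uniformly, we have $t_i-s_i\to\infty$.

Along a subsequence, $y(t_i)\to z_0\in\Omega\cap\partial D$. The frozen orbit $z$ through $z_0$ is nonconstant and lies in $D$ at all negative times. Hence $z(-\infty)=p$, while $z(+\infty)\in\Omega$. This contradicts the choice of $p$, so $y\to p$.

Now let $p$ be a zero whose Jacobian $J$ has an eigenvalue with positive real part. Split the tangent space into the spectral subspace $E^u$ of all such eigenvalues and its spectral complement $E^s$. Choose an inner product making them orthogonal, such that for some $0\le\alpha'<\alpha$,

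$$
\langle v,Jv\rangle\ge\alpha|v|^2\ \text{ on }E^u,\qquad \langle v,Jv\rangle\le\alpha'|v|^2\ \text{ on }E^s.
$$

By (5), Lemma E.2 applies on a small coordinate ball about $p$. So only a null set of initial points converges to $p$. Parts (2) and (3) of Lemma B.1 complete the proof. ∎

## C Convergent Weights

### C.1 Sufficiency in Theorem 4.1

Assume $(\mathrm H_L)$. We show by induction on $k\le L$ that, for almost all data, the first $k$ tokens converge to poles and their state is admissible. For $k=0$ there is nothing to prove.

Fix such data for the first $k-1$ tokens, with state $n$. By $(\mathrm H_L)$ and Lemma B.1(4), every zero on $\mathcal C_2\setminus\{\pm\xi\}$ has a positive eigenvalue. Theorem 2.2 then shows that, for almost every $x_k(0)$, the token converges to a pole $\sigma\xi$ with $\rho_2^\sigma(n)\le0$.

If $\gamma e^{2m}\ge1$, the new state is admissible by definition. If $\gamma e^{2m}<1$, then $n_\sigma=0<n_{-\sigma}$ would give $\rho_2^\sigma(n)>0$. The token therefore joins the pole of its predecessors, and the new state is again admissible. The convergence sets are Borel, so Fubini's theorem completes the induction. This also proves the single-cluster assertion.

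Under the additional hypotheses in part (1), the limiting configuration is an equilibrium at every time. For almost all data, each token has $\rho_2^\sigma<0$ at its limit. In local coordinates $w$ centred at that configuration, $\dot w=(J+o(1))w$. The matrix $J$ is block triangular with negative eigenvalues of the form (3). A quadratic Lyapunov function for $J$ gives exponential decay. ∎

### C.2 Necessity in Theorem 4.1

Under Assumption 2.1, $\gamma e^{2m}\ge1$ implies $m\ge0$. Also, by causality, it is enough to trap a token in a sequence of length at most $L$.

**Lemma C.1.** *Suppose that $n_+n_-=0$, or that $m\ge0$ and $\gamma e^{2m}>1$. Then there are signs $\sigma_1,\dots,\sigma_{|n|}$ with state $n$ such that each $\sigma_i\xi$ is a hyperbolic sink for the frozen field of the preceding signs.*

*Proof.* In the first case, take all signs equal and use (3). In the second case, alternate the signs until the smaller count is reached at both poles, and then use the remaining sign. Whenever $\sigma$ is appended to a state $n'$, we have

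$$
n'_{-\sigma}\le n'_\sigma+1<(n'_\sigma+\gamma)e^{2m},
$$

so $\rho_2^\sigma(n')<0$. ∎

**Proof of part (3).** Let $k=|n|$, and take the signs from Lemma C.1. In the coordinates of Lemma B.1(4), put

$$
U_{k+1}=\{\theta_1\le\theta\le\theta_2,\ |\zeta|\le\varepsilon_{k+1}\}.
$$

By (4) and (6), $f_n$ points strictly inward on every face when $\varepsilon_{k+1}$ is small. For $i\le k$, let $U_i$ be the neighbourhood $\{\sum_{j\ge2}c_j^2\le\varepsilon_i^2\}$ of $\sigma_i\xi$. For small $\varepsilon_i$, the frozen field of token $i$ points strictly into $U_i$.

Strict inwardness survives small uniform perturbations. By (5), we can choose $\varepsilon_k,\varepsilon_{k-1},\dots,\varepsilon_1$ successively small, and then $T$ large, so that $\prod_iU_i$ is forward invariant under (1) from time $T$ on. The preimage of its interior under the time-$T$ map is nonempty and open. Since $U_{k+1}$ is compact and contains no pole, token $k+1$ is trapped. ∎

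**Proof of part (2).** There are an admissible $n$ with $k=|n|<L$ and an angle $\theta_*$ such that

$$
\sin\theta_*\ne0,\qquad G_n(\theta_*)=0,\qquad \sin\theta_*\,G_n'(\theta_*)\ge0.
$$

We first perturb $A$ to make this zero a sink. Put $y_*=y(\theta_*)$ and $\tau=y'(\theta_*)$. For a constant $M>0$, set

$$
A_\varepsilon=A+\varepsilon\,(\tau\tau^\top+Mv\eta^\top),\qquad 
v=\begin{cases}h(\theta_*)\,\tau,&h(\theta_*)\ne0,\\ h'(\theta_*)\,y_*,&h(\theta_*)=0.\end{cases}
$$

Let $G^\varepsilon_n$ be the corresponding function. The perturbation does not change $s(\theta_*)$. It does not change $h(\theta_*)$ either: in the first case $y_*^\top Ay_*$ is unchanged, and in the second $\gamma\cos\theta_*+\nu\sin\theta_*=0$. Thus $G_n^\varepsilon(\theta_*)=0$ for all $\varepsilon$.

The term $Mv\eta^\top$ contributes $Mh(\theta)(v\cdot y(\theta))\sin\theta$ to $\partial_\varepsilon G_n^\varepsilon$ at $\varepsilon=0$. Its contribution to the $\varepsilon$-derivative of $\sin\theta_*\,(G_n^\varepsilon)'(\theta_*)$ is therefore

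$$
Mh(\theta_*)^2\sin^2\theta_*\qquad\text{or}\qquad Mh'(\theta_*)^2\sin^2\theta_*
$$

in the two cases. This is positive, because the zeros of $h$ are simple. Fix $M$ large enough to dominate the contribution of $\tau\tau^\top$. Then $\sin\theta_*\,(G_n^\varepsilon)'(\theta_*)>0$ for all small $\varepsilon>0$.

Also $\xi^\top A_\varepsilon\xi=m+\varepsilon\sin^2\theta_*>m$, so Lemma C.1 applies to $A_\varepsilon$, with signs independent of $\varepsilon$. By triangularity and Lemma B.1(4),

$$
X_*=(\sigma_1\xi,\dots,\sigma_k\xi,y_*)
$$

is a hyperbolic sink for every small $\varepsilon>0$.

Take small $\varepsilon_j\downarrow0$. Choose open neighbourhoods $W_j$ of $X_*$ whose orbits under $A_{\varepsilon_j}$ stay within $1/j$ of $X_*$ and converge to it uniformly. Fix smooth monotone transitions from $\varepsilon_j$ to $\varepsilon_{j+1}$, of unit duration and constant near their ends. Each transition fixes $X_*$.

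Hold the value $\varepsilon_j$ until the image of $W_j$ is so close to $X_*$ that the next transition keeps it within $1/j$ of $X_*$ and carries it into $W_{j+1}$. Repeating this defines a smooth schedule converging to $A$. Every solution starting in $W_1$ converges to $X_*$, so token $k+1$ is trapped. This completes the proof of Theorem 4.1. ∎

### C.3 Proof of Corollary 4.2

Take $\eta=\xi_2$ and put $x=\cos\theta$. Then $G_n(\theta)=g(x)$, where

$$
g(x)=\gamma xe^{q(x)}+n_+e^{mx}-n_-e^{-mx},\qquad q(x)=m_\perp+(m-m_\perp)x^2.
$$

At a zero with $|x|<1$, we have $n_+e^{mx}+n_-e^{-mx}\ge\gamma|x|e^{q}$. Using $m\ge0$ and $2(m-m_\perp)\ge-(1+m)$, we obtain

$$
g'(x)\ge\gamma e^{q}\big(1+2(m-m_\perp)x^2+m|x|\big)\ge\gamma e^q(1-|x|)\big(1+(1+m)|x|\big)>0.
$$

Hence $\sin\theta\,G_n'=-\sin^2\theta\,g'<0$, and $(\mathrm H_L)$ holds for every $L$. ∎

### C.4 Proof of Corollary 4.3

We claim that almost every $A$ has these properties: $\gamma e^{2m}\ne1$; $\eta^\top A\xi\ne0$; and every zero of every $G_n$ with $\sin\theta\neq0$ is simple. The first two exclude hyperplanes.

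For the third, consider a line $A+r\eta\eta^\top$. Along it, $G_n=he^{r\sin^2\theta}+R$, where $h$ is evaluated at $r=0$ and $R=n_+e^s-n_-e^{-s}$. A zero with $h\sin\theta\neq0$ satisfies $Rh<0$ and

$$
r=\phi(\theta):=\log(-R/h)/\sin^2\theta .
$$

At this zero, $G_n'=R\,\phi'\sin^2\theta$. By Sard's theorem, such a zero is multiple only for a null set of $r$. At each of the two zeros of $h$, the derivative $h'e^{r\sin^2\theta}+R'$ vanishes for at most one $r$. Fubini's theorem and a countable union over $n$ prove the claim. Fix such an $A$.

If $(\mathrm H_L)$ fails, it fails at a zero with $\sin\theta\,G_n'>0$, and such a zero lies in a valley. Part (1) now follows from Theorem 4.1.

For part (2), note that $G_{(1,0)}(0)>0$ and $G_{(1,0)}(\pi)=e^{-m}(1-\gamma e^{2m})$. There are three cases.

*Case 1: $\min G_{(1,0)}>0$.* Then $\gamma e^{2m}<1$. For $N\ge1$ we have $G_{(N,0)}>0$ and $G_{(0,N)}(\theta)=-G_{(N,0)}(\theta+\pi)<0$. So $(\mathrm H_L)$ holds for all $L$, and Theorem 4.1 gives a single cluster.

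*Case 2: $\min G_{(1,0)}\le0$ and $\gamma e^{2m}<1$.* The zeros are simple, so $G_{(1,0)}(\theta_0)<0$ for some $0<|\theta_0|<\pi$. The interval between $\theta_0$ and $\operatorname{sign}(\theta_0)(\pi-\varepsilon)$ is a valley for small $\varepsilon$. Two-clustering fails at $L=2$.

*Case 3: $\gamma e^{2m}>1$.* Then $\min G_{(1,0)}<0$, and all states are admissible. Since $s'(0)=\eta^\top A\xi\ne0$, some $\theta_0$ near $0$ satisfies $\sin\theta_0\,s'(\theta_0)>0$. For $n=(N,\lfloor Ne^{2s(\theta_0)}\rfloor)$,

$$
G_n/N\longrightarrow e^{s}-e^{2s(\theta_0)-s}\qquad(N\to\infty).
$$

The limit vanishes at $\theta_0$, with derivative $2e^{s(\theta_0)}s'(\theta_0)$. A small interval about $\theta_0$ is thus a valley for large $N$. Two-clustering fails for large $L$. ∎

## D Non-Convergent Weights

### D.1 Proof of Theorem 4.5

We again use induction and Fubini's theorem. Fix predecessors that converge exponentially to poles, with state $n$. By the symmetry that negates all tokens, we may assume $n_+\ge n_-$. The next token solves

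$$
\dot y=f_n(t,y)+g(t,y),\qquad \|g(t,\cdot)\|_{C^1}\le Ce^{-\kappa t},
$$

where $f_n(t,\cdot)$ uses the weights at time $t$. The identities (6) hold for this frozen field, with $c_j=y_j$.

**Step 1: a monotone polar equation.** Put $x=y_1$, $w=(y_2,\dots,y_d)$ and $u=\operatorname{artanh}x$. Let $(a,p_+,p_-)$ be the probability vector proportional to

$$
\big(e^{m_\perp+(m-m_\perp)x^2},\ n_+e^{mx},\ n_-e^{-mx}\big).
$$

Away from the poles, set $\Gamma=\sum_{j\ge2}\gamma_jy_j^2/|w|^2\in[\gamma_2,1]$. Then

$$
\dot u=F(t,x,\Gamma)+g_1/|w|^2,\qquad F=\lambda_1(a\Gamma x+p_+-p_-).
$$

Let $\chi=2(m-m_\perp)x$, so that $|\chi|\le m$. Differentiating at fixed $\Gamma$ gives, for a constant $\kappa_0>0$,

$$
\partial_xF=\lambda_1\big[a\Gamma+ap_+(1-\Gamma x)(m-\chi)+ap_-(1+\Gamma x)(m+\chi)+4mp_+p_-\big]\ge a\delta\ge\kappa_0. \tag{8}
$$

Also, $F(t,-1,\Gamma)$ decreases in $\Gamma$, and $F(t,-1,\gamma_j)=\rho_j^-$.

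**Step 2: behaviour near a pole.** Near $\sigma e_1$, the frozen Jacobian in the coordinates $w$ is $\operatorname{diag}(\rho_j^\sigma)+O(|w|)$. For large $S$, each average $\bar\rho_j(t)=S^{-1}\int_t^{t+S}\rho_j^\sigma$ has a fixed sign and is bounded away from zero. Moreover,

$$
\Big|\int_0^t(\bar\rho_j-\rho_j^\sigma)\Big|\le S\|\rho_j^\sigma\|_\infty.
$$

Multiplying $y_j$ by $\exp\int_0^t(\bar\rho_j-\rho_j^\sigma)$ is therefore a bounded change of variables $w\mapsto\tilde w$ with bounded inverse. It replaces the linear rates by $\bar\rho_j$.

If $\rho_2^\sigma$ is negative on average, then so are all $\rho_j^\sigma$, and

$$
\tfrac{d}{dt}|\tilde w|\le-\kappa'|\tilde w|+C|\tilde w|^2+Ce^{-\kappa t}
$$

for some $\kappa'>0$. Any solution entering a fixed small neighbourhood of the pole at a late enough time then converges exponentially. Call such a pole *attracting*. The pole $e_1$ is attracting, since $\rho_2^+\le-\delta/L$.

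If $\rho_2^-$ is positive on average, Lemma E.2 shows that only a null set converges to $-e_1$. It remains to show that the data converging to neither pole form a null set.

**Step 3: such a solution stays away from both poles.** This is clear for attracting poles. Otherwise, let $r\ge2$ be the greatest index for which $\rho_r^-$ is positive on average, and suppose $y(s_i)\to-e_1$ with $s_i\to\infty$. For small fixed $\varepsilon$, there is a first time $t_i>s_i$ with $|w(t_i)|=\varepsilon$.

On $[s_i,t_i]$ we have $\dot y_j=(\rho_j^-+O(\varepsilon))y_j+g_j$. For $j>r$, the rate $\rho_j^-$ is negative on average. Variation of constants gives $y_j(t_i)\to0$ for these $j$.

Fix $S>0$. On the whole sphere, $\dot y_j=O(1)y_j+g_j$ for $j\ge2$. Hence on $[t_i,t_i+S]$, as $i\to\infty$, we have $|w|\ge\frac12\varepsilon e^{-CS}$ and $y_j=o(1)$ for $j>r$. It follows that $\Gamma\le\gamma_r+o(1)$ there. By (8),

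$$
\dot u\ge F(t,-1,\Gamma)-o(1)\ge\rho_r^--o(1).
$$

The value $u(t_i)$ depends only on $\varepsilon$, and $\rho_r^-$ is positive on average. Taking $S$ large and then $i$ large puts $y(t_i+S)$ in the attracting neighbourhood of $e_1$. This is a contradiction.

**Step 4: selection of a plane.** Let $|w|$ be eventually bounded below. Set $\omega_i=y_i/|w|$ and $\Sigma_j=\sum_{2\le i\le j}\omega_i^2$. By (6), for some $\kappa_1>0$,

$$
\dot\Sigma_j=2a\sum_{2\le i\le j<i'}(\lambda_i-\lambda_{i'})\omega_i^2\omega_{i'}^2+o(1)\ge\kappa_1\Sigma_j(1-\Sigma_j)-o(1).
$$

By Lemma E.1, each $\Sigma_j$ tends to $0$ or $1$. Thus $\omega\to e_\ell$ or $\omega\to-e_\ell$ for some $\ell\ge2$.

**Step 5: these solutions form a null set.** On the corresponding hemisphere, use the coordinates $u$ and $\zeta_j=y_j/y_\ell$, $j\ne1,\ell$. Here $\partial_\zeta\Gamma=O(|\zeta|)$. On the convex box $\{|u|\le R,\ |\zeta|\le\varepsilon\}$, the Jacobian is therefore within $O(\varepsilon)+o(1)$ of a diagonal matrix with entries

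$$
(1-x^2)\,\partial_xF\ge\kappa_0/\cosh^2R\qquad\text{and}\qquad a(\lambda_j-\lambda_\ell).
$$

For small $\varepsilon=\varepsilon(R)$, Lemma E.2 applies, with $u$ and the $\zeta_j$ for $j<\ell$ as expanding coordinates. Every solution from Step 4 eventually stays in one such box with $R\in\mathbb N$. A countable union completes the induction.

**The two cases.** In case (1), all the rates (3) are bounded above by a negative constant.

In case (2), each rate is periodic or almost periodic. Its averages over long intervals thus converge uniformly to its mean, and a nonzero mean gives a sign on average. If $n_{-\sigma}=0$, the rate is at most $-\delta/L$. If $n_{-\sigma}\ge1$, increasing $\beta$ lowers the rate by an amount bounded below in $t$, so the mean vanishes for at most one $\beta$. There are $L(L-1)/2$ such pairs $(n_\sigma,n_{-\sigma})$ and $d-1$ indices $j$. ∎

### D.2 Proof of Proposition 4.6

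We work near $(e_1,-e_1,e_1,e_1,-e_1)$. The rates $r_k$ of the five tokens, from (3), are as follows in the two phases.

| Phase | $e^{-2m}$ | $r_1$ | $r_2$ | $r_3$ | $r_4$ | $r_5$ |
|---|---|---|---|---|---|---|
| I | $1/100$ | $-3/4$ | $-74/101$ | $-58/67$ | $-274/301$ | $-172/203$ |
| II | $2/3$ | $-3/4$ | $-1/20$ | $-13/32$ | $-25/44$ | $1/16$ |

In both phases, $r_1,r_3,r_4<r_2\le-\frac1{20}$. In phase I, also $r_5<r_2$. The coordinates $u_k=x_k\cdot e_2$ satisfy

$$
\dot u_k=\Big(r_k+O\big(\max_{j\le k}|u_j|\big)\Big)u_k+\tfrac14\sum_{j<k}a_{kj}u_j,
$$

and the $a_{kj}$ have a positive lower bound. Take all data with $u_k(0)\in(\varepsilon,2\varepsilon)$ for $k\le5$. The $u_k$ stay positive. The constants below do not depend on $\varepsilon$ or on the switching times.

Let $E(t)=\varepsilon\exp\int_0^tr_2\le\varepsilon e^{-t/20}$. As long as the $O$-terms for $k\le4$ have absolute integral at most $1$, solving the equations in order gives

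$$
u_1\le Ce^{-\kappa t}E,\qquad E/C\le u_2\le CE,\qquad u_3,u_4\le CE.
$$

These bounds make the integrals $O(\varepsilon)$, so they hold for all time when $\varepsilon$ is small. Consequently, while $x_5$ is near $-e_1$,

$$
\dot u_5=\big(r_5+O(E+u_5)\big)u_5+\psi,\qquad E/C\le\psi\le CE. \tag{9}
$$

Fix a small $\delta_0>0$, and take $\varepsilon$ much smaller.

*Phase I.* If $u_5\le\delta_0$ at the start, (9) keeps it so. The ratio $v=u_5/E$ solves $\dot v=-b_1v+b_2$, with $b_1,b_2$ between two positive constants. After a long enough time, $C_1^{-1}\le u_5/E\le C_1$ for all our data, where $C_1$ depends only on those constants. End the phase at such a time, after at least one time unit.

*Phase II.* If the phase starts at time $t_0$, put $W(t)=E(t_0)e^{(t-t_0)/16}$. End it when $W=\delta_1$, where $\delta_1$ is a small constant and $\varepsilon<\delta_1$. The ratio $v=u_5/W$ satisfies

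$$
\dot v=O(E+u_5)\,v+\psi/W,\qquad 0\le\psi/W\le Ce^{-(t-t_0)/16}.
$$

As long as the $O$-term has absolute integral at most $1$ over the phase, we get $C_2^{-1}\le v\le C_2$, with $C_2=e(C_1+16C)$. This in turn gives $\int(E+u_5)\le20\varepsilon+16C_2\delta_1$. For small $\delta_1$ with $C_2\delta_1\le\delta_0$, the bounds therefore last through the phase. It ends with $\delta_1/C_2\le u_5\le\delta_0$.

Start with phase I and alternate forever. At the ends of phase I, $u_5\le C_1E\to0$. At the ends of phase II, $u_5\ge\delta_1/C_2$. Hence $x_5$ has no limit. ∎

## E Technical Lemmas

**Lemma E.1.** *Let $g$ be continuous on a compact interval $I$, with finitely many zeros, and let $x:[T,\infty)\to I$ be Lipschitz. Suppose that $\dot x=g(x)+o(1)$, or that $g\ge0$ and $\dot x\ge g(x)-o(1)$. Then $x$ converges to a zero of $g$.*

*Proof.* If $\liminf x<\limsup x$, choose a nondegenerate closed interval strictly between them that contains no zero of $g$. At late times, $\dot x$ has a fixed sign while $x$ is in this interval. So $x$ cannot keep crossing it in both directions, a contradiction. Thus $x$ converges. If $g$ were nonzero at the limit, $\dot x$ would eventually have a fixed sign and be bounded away from zero. This is impossible, because $x$ is bounded. ∎

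**Lemma E.2.** *Consider the equation of one token with fixed predecessors. Let $D$ be a bounded convex set in a coordinate chart, and let $\mathbb R^{d-1}=E^u\oplus E^s$ be an orthogonal splitting with $E^u\ne0$. Suppose that, on $D$ and for all large $t$, the Jacobian is within $\varepsilon$ of a matrix $J^u\oplus J^s$, which may depend on the time and the point. Suppose also that*

$$
\langle p,J^up\rangle\ge\alpha|p|^2,\qquad\langle q,J^sq\rangle\le\alpha'|q|^2,\qquad0\le\alpha'<\alpha-4\varepsilon.
$$

*Then the initial points whose solutions eventually stay in $D$ form a null set. The same is true if the hypothesis on the Jacobian holds after a linear change of variables that is Lipschitz in time and bounded with bounded inverse.*

*Proof.* Let $T$ be large, and take two solutions lying in $D$ for $t\ge T$. Write their difference, after the change of variables if there is one, as $(p,q)\in E^u\oplus E^s$. Integrating the Jacobian along the segment between the solutions gives

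$$
\tfrac d{dt}|p|\ge\alpha|p|-\varepsilon(|p|+|q|),\qquad \tfrac d{dt}|q|\le\alpha'|q|+\varepsilon(|p|+|q|).
$$

Hence

$$
\tfrac d{dt}(|p|-|q|)\ge(\alpha-2\varepsilon)(|p|-|q|).
$$

The difference is bounded, so $|p(T)|\le|q(T)|$. The time-$T$ positions of all such solutions therefore lie on a Lipschitz graph over a subset of $E^s$, which is a null set. Pull this set back to time $0$, and take the union over large integers $T$. ∎
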